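# Optimal Communication for Distributed Cost-Preserving PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider points in $\mathbb R^d$ spread over $s$ servers. The goal is a low dimensional projection that preserves the cost of every set of $k$ centers, each an $r$-dimensional subspace, up to a factor $1\pm\epsilon$ and an additive constant. With $m=k(r+1)$, Balcan, Kanchanapally, Liang and Woodruff find such a projection of dimension $O(m/\epsilon^2)$ using $O(smd/\epsilon^2)$ words.

We give a randomized protocol with the same guarantee and the same dimension that uses $\tilde O(md/\epsilon^2+sm)$ words. For large $d$ and $w$-bit entries it uses $O(md/\epsilon^2+mdw)$ *bits*. For $k\ge2$ this bit bound is optimal up to a constant factor. We also prove that the dimension is optimal, and that deterministic protocols and one-round protocols need $\Omega(smd/\epsilon^2)$ bits.

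## 1 Introduction

Large point sets are commonly stored on many machines, and moving them is often the main cost of analyzing them. Principal Component Analysis (PCA) lowers this cost by replacing the points with short vectors, on which a task such as $k$-means or subspace clustering can then be solved.

Feldman et al. (2013) showed that projecting onto $O(m/\epsilon^2)$ principal components preserves the $\ell_2$ fitting cost of every shape contained in an $m$-dimensional subspace. The main theorem of Balcan et al. (2014) obtains this guarantee in the distributed model. In their protocol, disPCA, each of the $s$ servers sends $O(m/\epsilon^2)$ local singular vectors to a coordinator, who outputs the top singular vectors of the union.

Three questions arise. Must every server pay for the dimension $d$ and the accuracy $\epsilon$? Can the servers obtain low dimensional data without a broadcast of the projection, which is as expensive as disPCA itself? And what is the least communication possible?

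**Our Contributions.**

*Optimal Communication:* Theorem 1 achieves the guarantee of Balcan et al. with $d$ and $\epsilon$ separated from $s$, apart from logarithms. Words have $w$ bits, and $\tilde O$ hides powers of $\log(snd)$, where $n$ bounds the number of points.

| Protocol | Communication |
|---|---|
| Balcan et al. (2014) | $O(smd/\epsilon^2)$ words |
| from Huang et al. (2021) | $O(smd+\sqrt{s\log d}\cdot md/\epsilon^2)$ words |
| from Ghadiri et al. (2024) | $\tilde O(md/\epsilon^6+sm/\epsilon^4)$ words |
| Theorem 1 | $O(md/\epsilon^2)$ **bits** plus $O(md)+\tilde O(sm+m^2/\epsilon^4)$ words |

The problem is trivial unless $d\ge m/\epsilon^2$, so the last line is always $\tilde O(md/\epsilon^2+sm)$ words.

*No Broadcast:* The servers can keep an oblivious random sketch as their reduced data. With no further communication, the coordinator finds a nearly isometric map that places this sketch back in $\mathbb R^d$ and preserves the cost of every set of centers.

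*Lower Bounds:* For $k\ge2$, Theorem 2 shows that $\Omega(md/\epsilon^2+mdw+sm)$ bits are necessary. It also shows that disPCA is optimal, up to the word length, among deterministic protocols and among one-round protocols. Our saving therefore requires both randomness and interaction.

**Related Work.** The closest results are the two middle lines of the table, which we derive using Lemma 1 below. Huang et al. (2021) compute a covariance sketch, which we apply with rank $m$ and error $\Theta(\epsilon^2)$. They also prove a deterministic lower bound for that stronger task. Ghadiri et al. (2024, Theorem 1.7) give the coordinator a rank-$K$ approximation with relative Frobenius error $\eta$ using $\tilde O(K(d/\eta^2+s/\eta))$ words. We apply this with $K=\Theta(m/\epsilon^2)$ and $\eta=\Theta(\epsilon^2)$.

Boutsidis et al. (2016) study low rank approximation when all servers must learn the answer. Cohen-Addad et al. (2026) build distributed coresets for point centers. Cohen et al. (2015) and Makarychev et al. (2019) reach smaller dimensions by preserving the costs of partitions instead of the costs of given centers. Pratap and Sen (2016) ask whether the dimension bound for projective clustering can be improved or matched by a lower bound. Theorem 2(a) matches it for the guarantee studied here.

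Our protocol uses several known ideas:

- the doubling scheme for block leverage scores of Ghadiri et al., for which we include a short analysis;
- ridge leverage sampling (Cohen et al., 2017);
- deterministic row selection (Cohen et al., 2016);
- coding with side information (Wyner and Ziv, 1976), in the lattice form of Davies et al. (2021).

The new steps are that a sketch of width $O(m+\log s)$ gives sampling weights for every $\epsilon$, that all but $2m$ vectors can be sent with $O(1)$ bits per coordinate on average, the nearly isometric decoding map, and the lower bounds.

## 2 Preliminaries

**Communication Model.** Server $i$ holds a matrix $P_i$ whose rows are points. Stacking these gives $P$, which has at most $n$ rows. For any matrix with the same row indices as $P$, the subscript $i$ denotes the block of server $i$. Entries of $P$ are integers of magnitude at most $2^w$, where $w\ge\log_2(snd)$. The data need not be centered. Servers talk only to the coordinator, and we count worst-case bits in both directions. As in Ghadiri et al., randomness is shared.

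**Subspace Clustering and Proxies.** Vectors are rows. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm. A *center* is an affine subspace of dimension at most $r$, and we put $\rho=r+1$. All results also hold for linear centers with $\rho=r\ge1$. Any $k$ centers lie in a linear subspace of dimension $m=k\rho$.

Let $d^2(P,\mathcal L)$ be the sum of squared distances from the rows of $P$ to the union of the centers in $\mathcal L$. Put
$$\Delta_m(A)=\sum_{j>m}\sigma_j^2(A),\qquad \Delta=\Delta_m(P).$$

**Definition 1.** A matrix $\tilde P$ is an *$\epsilon$-proxy* for $P$ if there is $c_0\ge0$ such that every set $\mathcal L$ of $k$ centers satisfies
$$(1-\epsilon)\,d^2(P,\mathcal L)\le d^2(\tilde P,\mathcal L)+c_0\le(1+\epsilon)\,d^2(P,\mathcal L).$$

This is the guarantee in the main theorem of Balcan et al.

**Tools.** The letter $C$ denotes absolute constants. A *sign sketch of width $\ell$* is a $d\times\ell$ matrix of independent uniform entries $\pm1/\sqrt\ell$.

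**Fact 1** (Liaw et al., 2017; Rudelson and Vershynin, 2013; Vershynin, 2018). Fix $A$ and $u\ge1$. With probability at least $1-4e^{-u^2}$, a sign sketch $S$ of width $\ell$ satisfies
$$\sup_{\|x\|\le1}\big|\|xAS\|-\|xA\|\big|\le\frac{C(\|A\|_F+u\|A\|)}{\sqrt\ell},\qquad \big|\|AS\|_F-\|A\|_F\big|\le\frac{Cu\|A\|}{\sqrt\ell}.$$
Also, a $p\times d$ matrix of independent mean-zero entries bounded by $h$ has expected spectral norm at most $Ch(\sqrt p+\sqrt d)$.

**Fact 2** (Tropp, 2012). Let $X_a$ be independent symmetric $d\times d$ matrices with mean zero, $X_a\preceq bI$ and $\|\sum_a\mathbb EX_a^2\|\le v$. Then
$$\Pr\Big[\lambda_{\max}\Big(\sum_aX_a\Big)\ge u\Big]\le d\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$

**Fact 3** (Cohen et al., 2016). If $\|A\|\le1$ and $\|A\|_F^2\le K$, where $K\ge1$, then there is a nonnegative diagonal $D$ with $O(K)$ nonzero entries and $\|A^\top D^2A-A^\top A\|\le1/2$. It can be found in polynomial time.

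**Fact 4** (Guruswami and Sinop, 2012). Every matrix $A$ has a submatrix $A_J$ of at most $2m$ rows with $\min_M\|A-MA_J\|_F^2\le2\Delta_m(A)$.

## 3 Communication versus Solution Quality

Our protocol has a parameter $t$ with $2m\le t\le d$. The coordinator works with short sketches until it has decided which $O(t)$ vectors it needs. Only those are sent in dimension $d$.

> **Algorithm 1** (details in Appendix B)
>
> 1. **Weigh.** The coordinator computes a weight for each server from sketches of width $O(m+\log s)$.
> 2. **Sample.** It draws $N=\tilde O(t)$ servers by weight. For each draw, the server forms a random signed sum of its points and stores it.
> 3. **Thin.** The servers send sketches of these sums, of width $O(N)$. The coordinator selects and rescales $O(t)$ of the sums.
> 4. **Transmit.** At most $2m$ selected sums are sent exactly. The coordinator predicts the others from these, and the servers send short corrections.
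>
> **Output:** the matrix $B$ of recovered vectors.

For intuition, suppose $P$ has rank $m$. Then $m$ suitable vectors span the data, and the only difficulty is to locate them. Linear dependence among the points is visible in a sketch of width about $m$, so locating them requires no long messages. For general $P$ we must also capture the heavy directions of the tail. The next lemma says how accurately. It is a variant, for arbitrary $\tilde P$, of the arguments of Feldman et al. and Balcan et al.

**Lemma 1.** Suppose $\sum_{j\le m}\sigma_j^2(P-\tilde P)\le\gamma^2\Delta$ with $0\le\gamma\le1$, and let $c_0=\Delta-\Delta_m(\tilde P)$. Then every nonempty set $\mathcal L$ contained in an $m$-dimensional linear subspace satisfies
$$\big|d^2(\tilde P,\mathcal L)+c_0-d^2(P,\mathcal L)\big|\le20\gamma\, d^2(P,\mathcal L).$$

### 3.1 Guarantees for Distributed Subspace Clustering

**Theorem 1.** Let $\epsilon\in(0,1/3)$. There is a protocol with $O(\log(2sm))$ rounds and
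$$O\Big(\frac{md}{\epsilon^2}+mdw\Big)+\tilde O\Big(\Big(sm+\frac{m^2}{\epsilon^4}\Big)w\Big)$$
bits of communication, after which the following hold with probability at least $9/10$.

(a) The coordinator has a matrix $V$ with $O(m/\epsilon^2)$ orthonormal columns such that $PVV^\top$ is an $\epsilon$-proxy for $P$.

(b) Server $i$ has $P_iS$, where $S$ is a shared, data-independent matrix with $O(m/\epsilon^2)$ columns. The coordinator has a matrix $R$ such that $\|xR\|=(1\pm\epsilon)\|x\|$ for all $x$, and $PSR$ is an $\epsilon$-proxy for $P$.

**Remark 1.** Part (a) gives the coordinator an output with the same guarantee as that of disPCA. Once $d\ge(s+m/\epsilon^4)\log^C(snd)$, the total communication is $O(md/\epsilon^2+mdw)$ bits.

**Remark 2.** The decoding in Step 4 uses exhaustive search. Sending all selected sums exactly avoids this and leaves only polynomially many arithmetic operations and SVDs. The first term of the bound then becomes $O(md/\epsilon^2)$ words.

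The theorem rests on the following property of the output.

**Definition 2.** A matrix $B$ *covers* $A$ if $A=ZB+E$ for some $Z,E$ with
$$\|Z\|=O(1),\qquad\|E\|^2=O(\Delta_m(A)/t),\qquad\text{and}\qquad\Delta_m(B)=O(\Delta_m(A)).$$

The implied constants are absolute. By substitution, a chain of three covers is again a cover.

**Lemma 2.** Algorithm 1 uses $O(\log(2sm))$ rounds and $O(td+mdw)+\tilde O((sm+t^2)w)$ bits. Its output $B$ has $O(t)$ rows and covers $P$ with probability at least $0.95$.

**Lemma 3.** Let $B$ have $O(t)$ rows and cover $P$. Let $S$ be an independent sign sketch of width $t'=C_1t\le d$, where $C_1$ is a large constant. From $B$ and $S$ one can compute $R\in\mathbb R^{t'\times d}$ such that, with probability at least $0.98$,
$$\|xR\|=\big(1\pm O(\sqrt{m/t})\big)\|x\|\ \text{ for all }x,\qquad\|P-PSR\|^2=O(\Delta/t).$$

Lemmas 1–3 are proved in Appendices A–C.

**Proof of Theorem 1.** Take $t=\lceil C_0m/\epsilon^2\rceil$ with $C_0$ large. If $d<C_1t$, use $V=S=R=I$. Otherwise run Algorithm 1.

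Let the columns of $V$ be an orthonormal basis of the row space of $B$. Then $P(I-VV^\top)=E(I-VV^\top)$ has squared spectral norm $O(\Delta/t)$. So Lemma 1 applies with $\gamma=O(\sqrt{m/t})$. Projection does not increase singular values, so $c_0\ge0$. This proves (a).

For (b), Lemma 3 lets us apply Lemma 1 to $PSR$ with $\gamma=\Theta(\sqrt{m/t})$. Let $\Pi_0$ project onto the top $m$ right singular vectors of $P$. By Fact 1, except with probability $0.01$,
$$\Delta_m(PSR)\le\|P(I-\Pi_0)SR\|_F^2\le(1+O(\gamma))\Delta.$$
Hence $c_0\ge-O(\gamma)\Delta$. Since $\Delta\le d^2(P,\mathcal L)$, replacing $c_0$ by $\max(c_0,0)$ adds relative error $O(\gamma)$. For large $C_0$, all errors are at most $\epsilon$. ∎

**Application to Clustering.** Run any distributed $\alpha$-approximation algorithm on the short points $P_iS$, and let it return centers $\mathcal L'$ to the coordinator. Optimal centers for $PSR$ can be taken inside the image of $R$, and $R$ is nearly isometric. So $\mathcal L'R$ is a $(1+O(\epsilon))\alpha$-approximation for $PSR$. By Definition 1 it is also one for $P$. The communication is that of Theorem 1 plus that of clustering in dimension $O(m/\epsilon^2)$. No vector of length $d$ is ever sent to a server.

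## 4 Lower Bounds

Call $V$ *valid* if $PVV^\top$ is an $\epsilon$-proxy for $P$. A protocol is *correct* if the coordinator always outputs at most $d/10$ columns and, on every input, the output is valid with probability at least $2/3$. In a *one-round* protocol, each server sends one message and receives none.

**Theorem 2.** There are constants $\epsilon_0,C>0$ such that the following hold whenever $k\ge2$, $\epsilon\le\epsilon_0$, $d\ge Cm/\epsilon^2$ and $n\ge sm/\epsilon^2$.

(a) On some input, every valid $V$ has $\Omega(m/\epsilon^2)$ columns.

(b) Every correct protocol uses $\Omega(md/\epsilon^2+mdw+sm)$ bits.

(c) Every correct protocol that is deterministic, or has one round, uses $\Omega(smd/\epsilon^2)$ bits.

Under these hypotheses Theorem 1(a) is optimal up to a constant factor in the range of Remark 1, and up to a factor $\tilde O(w)$ elsewhere. We make no optimality claim for $k=1$.

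**Proof Sketch.** The projected data cannot distinguish two center sets that differ by a rotation fixing $V$. We take $\Theta(m/\epsilon^2)$ nearly orthogonal vectors and split them into groups of size $\Theta(1/\epsilon^2)$, as in the coreset lower bound of Cohen-Addad et al. (2022). We then tilt the centers toward the parts of the group sums that $V$ misses. A random rotation destroys the gain from this tilt, so the missed parts must be small. Describing such a $V$ takes $\Omega(d)$ bits per vector. A deterministic protocol must spend this on half the servers, since otherwise they could all hold nearly the same vectors without its noticing. Appendix D has the full proof.

## A Proof of Lemma 1

Let $E=P-\tilde P$ and $\kappa=d^2(P,\mathcal L)$. Let $\Pi$ project onto an $m$-dimensional subspace containing $\mathcal L$. Then
$$\kappa=d^2(P\Pi,\mathcal L)+\|P(I-\Pi)\|_F^2\ge\Delta,$$
and $d^2(\tilde P,\mathcal L)$ splits in the same way.

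By hypothesis, $\|E\Pi\|_F\le\gamma\sqrt\kappa$. Distance to a set is 1-Lipschitz, so the first terms of the two splittings differ by at most $(2\gamma+\gamma^2)\kappa\le3\gamma\kappa$. The second terms differ by
$$\|P(I-\Pi)\|_F^2-\|\tilde P(I-\Pi)\|_F^2=2\langle P(I-\Pi),E\rangle-\|E\|_F^2+\|E\Pi\|_F^2.$$

Let $\Pi_0$ project onto the top $m$ right singular vectors of $P$. The matrix $P(I-\Pi)-P(I-\Pi_0)$ has rank at most $2m$ and Frobenius norm at most $2\sqrt\kappa$. Its inner product with $E$ is therefore at most $2\sqrt\kappa\cdot\sqrt{2\gamma^2\Delta}$ in absolute value.

Put $c_1=2\langle P(I-\Pi_0),E\rangle-\|E\|_F^2$, which does not depend on $\mathcal L$. We obtain
$$|d^2(\tilde P,\mathcal L)+c_1-\kappa|\le(3+4\sqrt2+1)\gamma\kappa\le10\gamma\kappa.$$
Minimizing over $m$-dimensional subspaces $\mathcal L$ gives $|\Delta_m(\tilde P)+c_1-\Delta|\le10\gamma\Delta$. Thus $|c_1-c_0|\le10\gamma\kappa$, and the lemma follows. ∎

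## B Proof of Lemma 2

There are a bounded number of random events below. We choose the constants so that their failure probabilities sum to at most $0.05$. Servers send signed sums without the normalizing factors. Every coordinate sent exactly is thus an integer of $O(w)$ bits, and the coordinator does the scaling.

We use two elementary facts. First, if $y$ is a sum of fixed vectors with independent random signs, expanding the fourth power gives
$$\mathbb E\|y\|^4\le3(\mathbb E\|y\|^2)^2.\tag{1}$$
Second,
$$A^\top A\preceq2B^\top B+\lambda I\quad\Longrightarrow\quad A=ZB+E\ \text{ with }\ \|Z\|\le\sqrt2,\ \|E\|^2\le\lambda.\tag{2}$$
Indeed, the hypothesis says that $A$ is a contraction times the vertical stack of $\sqrt2B$ and $\sqrt\lambda I$.

### B.1 Weighing the Servers

Let $S_1,S_2$ be independent sign sketches of width $\ell=\lceil C(m+\log s)\rceil$, and let $H=[PS_1,\ PS_2]$. Let the columns of $U$ be an orthonormal basis of the column space of $H$. The *block leverage score* of server $i$ is $\tau_i=\|U_i\|_F^2$. These scores sum to at most $2\ell$. If the columns of $M$ lie in the column space of $H$, then $M_i=U_iU^\top M$, so
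$$\|M_i\|_F^2\le\tau_i\|M\|^2.\tag{3}$$

Put $\lambda=\Delta/t$ and $F=(P^\top P+\lambda I)^{-1/2}$, using the pseudoinverse if $\lambda=0$. These appear only in the analysis.

**Claim 1.** $\|P_iF\|_F^2=O(\tau_i\,t/m)$ for every $i$.

*Proof.* Let the columns of $W$ be the top $2m$ right singular vectors of $P$, and let $T=P(I-WW^\top)$. Then $\|T\|_F^2\le\Delta$ and $\|T\|^2\le\Delta/m$. By Fact 1,
$$\sigma_{2m}(W^\top S_1)\ge\tfrac12,\qquad\|TS_1\|^2=O(\Delta/m),\qquad\|TS_1\|_F^2=O(\Delta).$$
Put $X=(W^\top S_1)^+W^\top$, so that $\|X\|\le2$ and $W^\top S_1X=W^\top$. Then
$$E:=P-PS_1X=T-TS_1X$$
satisfies $\|E\|^2=O(\Delta/m)$ and $\|E\|_F^2=O(\Delta)$.

The matrix $E$ is independent of $S_2$. So Fact 1 and a union bound give $\|ES_2\|^2=O(\Delta/m)$ and $\|E_iS_2\|_F\ge\|E_i\|_F/2$ for all $i$. The columns of $ES_2$ lie in the column space of $H$. By (3),
$$\|E_i\|_F^2=O(\tau_i\Delta/m).$$

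It follows that $\|E_iF\|_F^2=O(\tau_it/m)$ and $\|EF\|^2=O(t/m)$. This includes the case $\Delta=0$, where $E=0$. Since $\|PF\|\le1$, we also have $\|(P-E)F\|^2=O(t/m)$. Applying (3) to $(P-E)F=PS_1XF$ bounds its $i$-th block by $O(\tau_it/m)$ in squared Frobenius norm. Adding the two parts proves the claim. ∎

**Claim 2.** In $O(\log\ell)$ rounds and $\tilde O(s\ell+\ell^2)$ words, the coordinator finds numbers $\hat\tau_i\ge\tau_i$ with $\sum_i\hat\tau_i=O(\ell\log\ell)$.

*Proof.* Consider the following trial for a set of active servers and an integer $\nu$. Each active server sends $\nu$ independent signed sums of the rows of $H_i$. The coordinator scales them by $1/\sqrt\nu$, stacks them, and computes the block leverage scores $\tau_i'$ of the stack. These sum to at most $2\ell$. We show that
$$\Pr\big[\tau_i'\ge\min(\tau_i,\nu)/384\big]\ge1/24.\tag{4}$$

Assume $\tau_i>0$. Scores depend only on column spaces, so we may replace $H$ by $U$. Let $A_i=U_i^\top U_i$, so that $\sum_iA_i=I$. Let $G_i$ be the scaled block of server $i$, and let $A'$ be the sum of $G_j^\top G_j$ over active $j$. By Cauchy–Schwarz,
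$$\|G_i\|_F^4\le\operatorname{tr}(G_iA'^+G_i^\top)\,\operatorname{tr}(G_iA'G_i^\top)=\tau_i'\,\operatorname{tr}(G_iA'G_i^\top).$$
By (1) and the Paley–Zygmund inequality, $\|G_i\|_F^2\ge\tau_i/2$ with probability at least $1/12$. By (1) and independence,
$$\mathbb E\operatorname{tr}(G_iA'G_i^\top)\le\frac{3\tau_i^2}{\nu}+\operatorname{tr}A_i^2+\operatorname{tr}\big(A_i(I-A_i)\big)=\tau_i+\frac{3\tau_i^2}{\nu}.$$
The trace exceeds $24$ times this bound with probability at most $1/24$. This proves (4).

Now start with all servers active, and use $\nu=1,2,4,\dots$ in successive rounds. In each round run $O(\log(s\ell))$ independent trials. Let $x_i$ be $48\cdot384$ times the average of $\tau_i'$ over the trials. By (4) and a Chernoff bound, $x_i\ge\min(\tau_i,\nu)$ for all active servers in all rounds. A server with $x_i<\nu$ becomes inactive and is assigned $\hat\tau_i=x_i\ge\tau_i$.

In every round $\sum_ix_i=O(\ell)$, so only $O(\ell/\nu)$ servers stay active. Hence there are $O(\log\ell)$ rounds, and $\sum_i\hat\tau_i=O(\ell\log\ell)$. A trial sends $s$ vectors of length $2\ell$ in the first round and $O(\ell)$ such vectors in each later round. ∎

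### B.2 Sampling

By Claims 1 and 2, $\hat\tau_i=0$ implies $P_i=0$. If all weights vanish, output $B=0$. Otherwise let $q_i=\hat\tau_i/\sum_j\hat\tau_j$. The two claims give
$$\|P_iF\|_F^2\le\beta q_i,\qquad\text{where }\beta=C(t/m)\,\ell\log\ell.$$

The coordinator draws $N=\lceil C\beta\log d\rceil=\tilde O(t)$ servers independently from $q$, and tells each server how often it was drawn. For a draw of server $i$, that server forms $\sigma P_i$ with a fresh sign vector $\sigma$. Let $B^{(1)}$ have the rows $\sigma P_i/\sqrt{Nq_i}$.

**Claim 3.** $B^{(1)}$ covers $P$.

*Proof.* For one draw let $y=\sigma P_iF/\sqrt{q_i}$. Then $\Sigma:=\mathbb E\,y^\top y=FP^\top PF\preceq I$. By Cauchy–Schwarz and (1), for any $v$,
$$\mathbb E\,\|y\|^2\langle y,v\rangle^2\le3\sum_{i:\,q_i>0}\frac{\|P_iF\|_F^2}{q_i}\,\|P_iFv^\top\|^2\le3\beta\|v\|^2.$$
Apply Fact 2 to $X_a=(\Sigma-y_a^\top y_a)/N$, with upper bound $1/N$, variance bound $3\beta/N$ and $u=1/2$. It gives
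$$P^\top P-B^{(1)\top}B^{(1)}\preceq\tfrac12(P^\top P+\lambda I).$$
Rearranging and using (2) yields the required factorization. Finally, with $\Pi_0$ as in Appendix A, $\mathbb E\|B^{(1)}(I-\Pi_0)\|_F^2=\Delta$. So $\Delta_m(B^{(1)})=O(\Delta)$ by Markov's inequality. ∎

### B.3 Thinning

Let $S_3$ be a sign sketch of width $O(N)$. The coordinator learns $Y=B^{(1)}S_3$ for $O(N^2)=\tilde O(t^2)$ words. By Fact 1,
$$\tfrac12\|xB^{(1)}\|\le\|xY\|\le\tfrac32\|xB^{(1)}\|\quad\text{for all }x.\tag{5}$$
Thus, for every matrix $M$, corresponding singular values of $MY$ and $MB^{(1)}$ agree within a factor $2$. This holds even if $M$ depends on $S_3$.

Let $\lambda'=\Delta_m(Y)/t$. The matrix $Y(Y^\top Y+\lambda'I)^{-1/2}$, with the pseudoinverse if needed, has spectral norm at most $1$ and squared Frobenius norm at most $m+t$. By Fact 3 the coordinator finds a diagonal $D$ with $O(t)$ nonzero entries and
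$$\tfrac12Y^\top Y-\tfrac{\lambda'}2I\preceq Y^\top D^2Y\preceq\tfrac32Y^\top Y+\tfrac{\lambda'}2I.$$

The left inequality and (2) give $Z$ with $\|Z\|\le\sqrt2$ and $\|(I-ZD)Y\|^2\le\lambda'$. The right inequality and $\operatorname{rank}(DY)=O(t)$ give
$$\Delta_m(DY)\le\tfrac32\Delta_m(Y)+O(t)\lambda'=O(\Delta_m(Y)).$$
Let $B^{(2)}$ consist of the $O(t)$ selected rows of $DB^{(1)}$. By (5), $B^{(2)}$ covers $B^{(1)}$.

### B.4 Transmission

Row $a$ of $B^{(2)}$ has the form $b_a=\omega_az_a$. The coordinator knows $\omega_a>0$. One server knows $z_a\in\mathbb Z^d$, whose entries have magnitude at most $n2^w$.

The coordinator also knows $Y'=B^{(2)}S_3$ and $\Delta'=\Delta_m(Y')$. By (5), $\Delta'=\Theta(\Delta_m(B^{(2)}))$. Using Fact 4, it picks $J$ and $M$ with $|J|\le2m$ and $\|Y'-MY'_J\|_F^2\le2\Delta'$. It fetches the rows in $J$ exactly, for $O(mdw)$ bits.

Let $\hat b_a$ be row $a$ of $MB^{(2)}_J$, and let $\eta_a$ be twice the norm of row $a$ of $Y'-MY'_J$. The coordinator knows both, and (5) gives
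$$\|b_a-\hat b_a\|\le\eta_a,\qquad\sum_a\eta_a^2\le8\Delta'.$$
If $\Delta'=0$, the predictions are exact and we are done. Otherwise put $h=\sqrt{\Delta'/(td)}$.

*Negligible rows.* If $h/\omega_a>n2^w\sqrt t$, then $\|b_a\|^2\le h^2d/t$. The coordinator replaces these rows by zero. The resulting error has squared Frobenius norm $O(h^2d)=O(\Delta'/t)$.

*Other rows.* Let $h_a$ be the largest power of two not exceeding $\max(1,h/\omega_a)$. It takes $O(w)$ bits to send, and $\omega_ah_a\ge h/2$. The coordinator sends the server $h_a$ and the integer
$$\kappa_a=\Big\lceil1+\frac{\eta_a}{\omega_ah_a\sqrt d}\Big\rceil\le2+\frac{2\eta_a}{h\sqrt d}.$$
The server rounds the coordinates of $z_a/h_a$ to neighboring integers, independently and without bias. The result $\bar z_a$ lies within distance $\kappa_a\sqrt d$ of the point $\hat b_a/(\omega_ah_a)$, which the coordinator knows.

For each integer $\kappa\ge1$, fix in advance a coloring of $\mathbb Z^d$ in which distinct points within distance $2\kappa\sqrt d$ get different colors. By a volume bound, a ball of that radius contains at most $(C\kappa)^d$ lattice points. So greedy coloring needs at most that many colors. The server sends the color of $\bar z_a$ for $\kappa=\kappa_a$. Only one point of this color lies in the coordinator's ball, so the coordinator recovers $\bar z_a$. It takes $\omega_ah_a\bar z_a$ as row $a$ of $B$.

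The colors and the numbers $\kappa_a$ cost
$$O\Big(d\sum_a\log(C\kappa_a)\Big)=O\Big(d\sum_a\kappa_a^2\Big)=O\Big(d\Big(t+\frac{\Delta'}{h^2d}\Big)\Big)=O(td)\ \text{ bits}.$$

The rounding errors in $B$ are independent and have mean zero. They vanish when $h_a=1$, and otherwise have magnitude at most $\omega_ah_a\le h$. By Fact 1, Markov's inequality and $t\le d$, their matrix has squared spectral norm $O(h^2d)$. Together with the negligible rows, this gives
$$\|B-B^{(2)}\|^2=O(\Delta'/t).$$
There are $O(t)$ rows, so $\|B-B^{(2)}\|_F^2=O(\Delta')$, and hence $\Delta_m(B)=O(\Delta')$.

Thus $B$ covers $B^{(2)}$, and so it covers $P$. Summing the costs of the four steps proves Lemma 2. These cost bounds hold whether or not the random events succeed. ∎

## C Proof of Lemma 3

The sketch distorts the top $j$ singular directions by about $\sqrt{j/t}$. We correct it one block of directions at a time, so that large distortions meet only small singular values.

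Split the row space of $B$ as follows. Let $W_0$ be spanned by the right singular vectors with index at most $2m$. For $j\ge1$, let $W_j$ be spanned by those with index in $(2^jm,2^{j+1}m]$. Only indices up to the rank of $B$ are used.

Put $\theta_j=C\sqrt{2^jm/t'}$. For large $C_1$, every $\theta_j$ that occurs is at most $1/8$. Apply Fact 1 with $u^2$ a large multiple of $2^jm$, and take a union bound over $j$. With probability at least $0.99$, for every $j$, the map $S$ preserves lengths on $W_0+\dots+W_j$ up to a factor $1\pm\theta_j$.

We define a linear map $\Phi$ on the row space of $B$. On $W_0$, let $\Phi=S$. For $j\ge1$, let $Q_j$ project onto the orthogonal complement of $(W_0+\dots+W_{j-1})S$. For unit vectors $v\in W_j$ and $v'\in W_0+\dots+W_{j-1}$, polarization gives $|\langle vS,v'S\rangle|\le3\theta_j$. Hence $\|vS(I-Q_j)\|\le6\theta_j$, and the singular values of $SQ_j$ on $W_j$ lie in $[1-7\theta_j,1+7\theta_j]$. On $W_j$, let $\Phi$ be the isometry obtained by replacing these singular values by $1$. Then
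$$\|vS-v\Phi\|\le13\theta_j\|v\|\qquad(v\in W_j).$$

The images $W_j\Phi$ are mutually orthogonal. Let $R=\Phi^{-1}$ on their sum. Extend $R$ by mapping the orthogonal complement of that sum isometrically into the orthogonal complement of the row space of $B$. This is possible because $t'\le d$. Then $\|xR\|=(1\pm2\theta_0)\|x\|$ for all $x$.

For $v\in W_j$ we have $v(SR-I)=(vS-v\Phi)R$, which is zero when $j=0$. The parts of $B$ belonging to different $W_j$ have orthogonal column spaces. Therefore
$$\|B(SR-I)\|^2\le\sum_{j\ge1}O(\theta_j^2)\,\sigma^2_{2^jm}(B)=O\Big(\frac1t\sum_{j\ge1}2^jm\,\sigma_{2^jm}^2(B)\Big)=O\Big(\frac{\Delta_m(B)}t\Big).$$
The last step uses $2^{j-1}m\,\sigma^2_{2^jm}\le\sum_{2^{j-1}m<a\le2^jm}\sigma_a^2$.

Write $P=ZB+E$ as in Definition 2, with $Z,E$ chosen independently of $S$. Both $P$ and $ZB$ are within Frobenius distance $O(\sqrt\Delta)$ of a matrix of rank at most $m$. So
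$$\|E\|_F^2\le2m\|E\|^2+O(\Delta)=O(\Delta).$$
Fact 1 now gives $\|ES\|^2=O(\Delta/t)$ with probability at least $0.99$. Each of the three terms in
$$P-PSR=ZB(I-SR)+E-ESR$$
thus has squared spectral norm $O(\Delta/t)$. ∎

## D Proof of Theorem 2

Identify $V$ with its span, and assume $\dim V\le d/10$. Part (a) is immediate for larger $V$. If $V$ is valid and an orthogonal map $Q$ fixes $V$ pointwise, then $\mathcal L$ and $\mathcal LQ$ have the same cost on $PVV^\top$. Hence
$$d^2(P,\mathcal L)\ge(1-2\epsilon)\,d^2(P,\mathcal LQ).\tag{6}$$

### D.1 What a Valid Projection Must Capture

Let $q\ge1$ be an integer and $D=\lfloor k/2\rfloor\rho q$. Index the rows of a $D\times d$ matrix by triples $(j,b,a)\in[\lfloor k/2\rfloor]\times[\rho]\times[q]$. Suppose $U$ has unit rows $u_{jba}$ orthogonal to the coordinate vectors $e_1,\dots,e_\rho$. Let $P(U)$ consist of the $2D$ points $e_b\pm u_{jba}$. Let $\Pi$ project onto $V'=V+\operatorname{span}(e_1,\dots,e_\rho)$.

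**Lemma 4.** Let $V$ be valid for the concatenation $P$ of $P(U_1),\dots,P(U_{s'})$. For every $\mathcal I\subseteq[s']$ and every $D\times d$ matrix $U$,
$$\sum_{i\in\mathcal I}\langle U_i(I-\Pi),U\rangle\le10\epsilon\sqrt q\,Ds'\,\|U\|.$$

*Proof.* For each $j$, let $X_j$ have $\rho$ orthonormal rows $x_{jb}\in V'^\perp$, to be chosen below. Let $L_j^+$ be the affine hull of the points $e_b+x_{jb}$, and $L_j^-$ that of the points $e_b-x_{jb}$. For linear centers take spans instead. This gives a set $\mathcal L$ of at most $k$ centers.

A point of $L_j^\pm$ has a coefficient vector $\mu\in\mathbb R^\rho$, which sums to $1$ in the affine case. Its squared distance from a data point $e_b+u$ is
$$1+\|e_b-\mu\|^2+\|\mu\|^2\mp2\langle u,\mu X_j\rangle.\tag{7}$$
The first three terms are minimized by row $b$ of a matrix $\Lambda$. For linear centers $\Lambda=I/2$, and for affine centers $\Lambda=I/2+\mathbf 1^\top\mathbf 1/(2\rho)$. The minimum value $\kappa\le2$ does not depend on $b$, and $\Lambda\succeq I/2$.

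*The cost cannot be small.* Let $Q$ fix $V'$ and be a uniformly random orthogonal map on $V'^\perp$. Let $\Pi'$ project onto the span of all $x_{jb}Q$. This is a random subspace of dimension at most $m/2$ in a space of dimension at least $d/2$. So $\mathbb E\|u\Pi'\|^2\le m/d\le\epsilon^2$ for each unit $u$. Fix $Q$ such that the average of $\|u\Pi'\|$ over the data is at most $\epsilon$.

Taking $\mu=e_b$ shows that each data point is within distance $2$ of $\mathcal LQ$. So its nearest point has $\|\mu\|\le3$. By (7), its squared distance is at least $\kappa-6\|u\Pi'\|$. With (6) this gives
$$d^2(P,\mathcal L)\ge2Ds'(1-2\epsilon)(\kappa-6\epsilon)\ge2Ds'(\kappa-10\epsilon).\tag{8}$$

*Missed directions lower the cost.* Fix signs $\sigma_{jba}$. For a $D\times d$ matrix $M$, let $W_j(M)$ be the $\rho\times d$ matrix whose row $b$ is $\sum_a\sigma_{jba}M_{jba}$. Put $A=\sum_{i\in\mathcal I}U_i(I-\Pi)$.

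For $i\in\mathcal I$, assign the point $e_b\pm\sigma_{jba}u_{jba}$ of $P(U_i)$ to $L_j^\pm$, with $\mu$ equal to row $b$ of $\Lambda$. For $i\notin\mathcal I$, assign both points to $L_j^+$ with this $\mu$, so that their cross terms cancel. By (7),
$$d^2(P,\mathcal L)\le2Ds'\kappa-4\sum_j\langle\Lambda W_j(A),X_j\rangle.$$
The rows of $W_j(A)$ lie in $V'^\perp$. So we can choose $X_j$ to make the $j$-th inner product equal to $\|\Lambda W_j(A)\|_*\ge\|W_j(A)\|_*/2$. Comparing with (8), we get
$$\sum_j\|W_j(A)\|_*\le10\epsilon Ds'\quad\text{for every choice of signs}.$$

Finally, $\|W_j(U)\|\le\sqrt q\,\|U\|$, and for uniformly random signs
$$\langle A,U\rangle=\mathbb E\sum_j\langle W_j(A),W_j(U)\rangle.$$
Duality of the nuclear and spectral norms finishes the proof. ∎

### D.2 The Bounds Involving $\epsilon$

Let $d'$ be the largest perfect square not exceeding $d-\rho$. For large $C$ we have $d'\ge0.9d$ and $\dim V'\le d'/6$. Let $U$ have independent entries $\pm1/\sqrt{d'}$ in $d'$ fixed columns outside the first $\rho$, and zeros elsewhere. Then $\sqrt{d'}P(U)$ is an admissible integer input, and scaling does not affect validity.

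By Fact 1 there is an absolute constant $K\ge1$ with $\mathbb E\|U\|\le K$ whenever $D\le d'$. Take $q=\lfloor(200K\epsilon)^{-2}\rfloor$. Then $D=\Theta(m/\epsilon^2)$ and $2D\le m/\epsilon^2\le d'$. The right side of Lemma 4 is at most $Ds'\|U\|/(20K)$.

*Dimension.* With probability at least $0.9$, $\|U\|\le10K$. In that case Lemma 4 with $s'=1$ gives $\|U(I-\Pi)\|_F^2\le D/2$. So every $V$ valid for $P(U)$ satisfies
$$\|U\Pi\|_F^2\ge D/2.\tag{9}$$
Thus $\dim V+\rho\ge D/(200K^2)$, which proves (a) for small $\epsilon_0$.

*Randomized protocols.* Fix $\Pi$. Let $g$ be a row of $\sqrt{d'}U$, and let $\xi$ be a standard Gaussian vector. Then
$$\mathbb E\,e^{\|g\Pi\|^2/4}=\mathbb E\,e^{\langle g,\xi\Pi\rangle/\sqrt2}\le\mathbb E\,e^{\|\xi\Pi\|^2/4}\le2^{d'/12}.$$
So a fixed output satisfies (9) with probability at most $e^{-Dd'/8}\,2^{Dd'/12}\le e^{-Dd'/16}$.

Give $P(U)$ to one server and nothing to the others. A correct protocol achieves (9) with probability at least $1/2$. Once its coins are fixed, a protocol using $\Gamma$ bits has at most $2^\Gamma$ possible outputs. Hence $\Gamma=\Omega(Dd')=\Omega(md/\epsilon^2)$.

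*One-round protocols.* On the same input, messages shorter than $Dd'/16$ bits from the nonempty server account for probability at most $2(2/e)^{Dd'/16}\le1/4$ of achieving (9). So that server's expected message length is $\Omega(Dd')$. This holds for each server, and its message does not depend on the other inputs. Giving every server a random instance yields $\Omega(sDd')$ bits.

*Deterministic protocols.* Let server $i$ hold $P(U_i)$, and suppose $\Gamma\le sDd'/10^4$. The inputs producing a given transcript form a product set. Some such set $\mathcal A_1\times\dots\times\mathcal A_s$ has uniform measure at least $2^{-\Gamma}$. One output $V$ is valid on all of it. Let $\mathcal I$ be the set of $i$ for which $\mathcal A_i$ has measure at least $2^{-2\Gamma/s}$. Then $|\mathcal I|\ge s/2$.

Draw a fresh $U$. For each $i$, let $U_i\in\mathcal A_i$ be nearest to $U$, at Hamming distance $f_i$. The bounded differences inequality gives
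$$\Pr[f_i=0]\le\exp\big(-2(\mathbb Ef_i)^2/(Dd')\big).$$
For $i\in\mathcal I$ it follows that $\mathbb Ef_i\le\sqrt{Dd'\Gamma/s}\le Dd'/100$. So $\mathbb E\|U_i-U\|_F^2\le D/25$, and
$$\mathbb E\langle U_i(I-\Pi),U\rangle\ge\mathbb E\|U(I-\Pi)\|_F^2-\sqrt D\;\mathbb E\|U_i-U\|_F\ge\tfrac56D-\tfrac15D.$$
The sum over $\mathcal I$ exceeds $0.3Ds$. But Lemma 4 applies for every $U$, and bounds this expected sum by $Ds/20$. This contradiction completes (c).

### D.3 The Remaining Terms

Suppose $P$ has at most $m$ distinct points. Then some $\mathcal L$ has cost zero, and it lies in an $m$-dimensional subspace. By (6), that subspace contains $pQ$ for every data point $p$ and every orthogonal $Q$ fixing $V$. If $p\notin V$, the span of these images contains $V^\perp$, whose dimension exceeds $m$. So a valid $V$ contains every data point.

*The term $mdw$.* Give one server $m$ independent uniform points of $\{1,\dots,2^w\}^d$. A point of a fixed $V$ is determined by a fixed set of $\dim V$ coordinates. So $V$ contains all $m$ points with probability at most $2^{-0.9mdw}$. Counting outputs as before gives $\Gamma=\Omega(mdw)$.

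*The term $sm$.* If $s\le C\log m$, then $sm=O(md)$ and there is nothing more to prove. Otherwise we use the theorem of Braverman et al. (2013): for $s=\Omega(\log m)$, deciding with constant error whether sets $\mathcal X_1,\dots,\mathcal X_s\subseteq[m]$ have a common element takes $\Omega(sm)$ bits in the coordinator model. Their bound is on information cost, so it allows shared randomness.

Using shared coins independent of those of the protocol, draw $g_1,\dots,g_m\in\{\pm1\}^d$. Server $i$ takes the points $\{g_j:j\notin\mathcal X_i\}$. If the sets have no common element, every $g_j$ is a data point, and a valid $V$ contains them all. If $j$ is a common element, then $V$ is independent of $g_j$ and contains it with probability at most $2^{-0.9d}$. A constant number of runs therefore decides the problem. This gives $\Gamma=\Omega(sm)$ and completes (b). ∎
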